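# MESH-INDEPENDENT SUPERLINEAR CONVERGENCE OF AN INTERIOR-POINT METHOD FOR STRONGLY MONOTONE PROBLEMS WITH DEPENDENT POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone variational inequalities with $m$ smooth convex constraints at each point of a probability space. The operator is the identity plus a smooth map whose derivative is bounded from $L^2$ to $L^\infty$. Under a uniform Slater condition, an interior-point method that factors one Newton operator per iteration, and recenters exactly at each point, generates duality measures with $\sum_k\mu_{k+1}/\mu_k\le C$. Hence $\mu_k\le(C/k)^k$. The constant does not depend on the number of points, which may be infinite. Neither strict complementarity nor any rank condition is assumed. The resulting bound of $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations has optimal order among deterministic methods that access the underlying measure through a bounded number of integrals per iteration.

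**AMS(MOS) subject classifications.** 90C33, 90C51, 90C48, 49M15

## 1. Introduction

Let $(\Omega,\nu)$ be a probability space, and write $L^p$ for $L^p(\Omega,\nu;\mathbb R^n)$. Our subject is the variational inequality

$$
\text{find } z\in\mathcal C \text{ with }\quad \langle z'-z,\Phi(z)\rangle\ge0\quad\text{for every } z'\in\mathcal C, \tag{1}
$$

where the inner product is that of $L^2$ and

$$
\mathcal C=\{z\in L^\infty \mid g(z(\omega),\omega)\le0\ \text{a.e.}\},\qquad \Phi(z)=z+T(z).
$$

Each $g(\cdot,\omega):\mathbb R^n\to\mathbb R^m$ has smooth convex components. We call the variables and constraints at one point $\omega$ a *block*. The map $T$ couples the blocks. Its derivative is bounded from $L^2$ to $L^\infty$, and $\Phi$ is strongly monotone.

The standard example is the control problem

$$
\min_{z\in\mathcal C}\ \tfrac12\|Sz-y_d\|_2^2+\tfrac\alpha2\|z\|_2^2,
$$

where $\alpha>0$ and $S$ is the inverse Dirichlet Laplacian on a bounded domain of dimension at most three. Here $T(z)=S(Sz-y_d)/\alpha$. Another example is a quadratic program with $N$ bounded variables and Hessian $I+Q/N$, where $Q$ is positive semidefinite with bounded entries.

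If $\Omega$ is a single point, (1) is a finite-dimensional problem of the kind treated by Ralph and Wright [14]. They showed that superlinear convergence of an interior-point method needs neither independence of the active constraint gradients nor a constant rank condition. Their theorem assumes strict complementarity and is asymptotic. Its constants depend on the number of constraints, on the complementarity margin, and on the nonzero singular values of submatrices of the active Jacobian.

These quantities can all deteriorate as the number of blocks grows. With a continuum of blocks, the margin typically vanishes at the edge of the active region, and the active Jacobian need not have closed range. One would like to know whether superlinear convergence survives, or merely sets in later and later.

We show that it survives with a uniform global rate. Assume the structure above, uniform smoothness, and a uniform Slater condition. Then the method of Section 2 satisfies

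$$
\sum_{k=0}^\infty\frac{\mu_{k+1}}{\mu_k}\le C,\qquad\text{and hence}\qquad \mu_k\le\Big(\frac Ck\Big)^k . \tag{2}
$$

The constant depends on the size $(n,m)$ of one block and on the bounds in the assumptions. It does not depend on $(\Omega,\nu)$ or on any measure of degeneracy. Each iteration uses one primal-dual Newton operator and solves small barrier problems exactly, block by block.

A variant with at most two residual evaluations per iteration reaches accuracy $\epsilon$ in $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations. We prove a lower bound of the same order on the number of integrals against $\nu$ needed by any deterministic method that has no other access to $\nu$. In that model, convergence of order greater than one cannot hold uniformly, even for bound constraints.

The closest earlier results are the following.

- Schiela and Weiser [17] and Ulbrich and Ulbrich [21] prove local superlinear convergence of interior-point methods in function space. They treat bound constraints and assume forms of strict complementarity.
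- Semismooth Newton methods [6, 20] converge locally superlinearly without strict complementarity, but no rate is given in that generality. They also need a semismooth projection, which dependent constraints can destroy (Section 2.2). The mesh-independence theorem of Hintermüller and Ulbrich [7] gives a common local linear rate.
- Chua and Hien [3] prove superlinear convergence of a barrier-based smoothing method for a fixed finite-dimensional problem over a definable set.
- Recent work on degenerate problems includes proximal Newton methods [9], whose subproblems are themselves generalized equations, and interior-point methods for semidefinite programs [10].

We know of no earlier bound like (2) that is independent of the number of blocks, even for bound constraints. Our theorem does not contain that of [14], which allows a merely monotone operator and gives an order greater than one for each fixed problem.

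The algorithm is assembled from known ideas. Pointwise elimination of the barrier comes from [22, 17], and barrier smoothing of projections from [4, 3]. The equation we solve is a smoothed normal map [15]. We apply Newton's method jointly in the unknown and the smoothing parameter, as in [12], in a neighborhood like that of [2]. The parameter $\sqrt\mu$ is familiar from degenerate linear complementarity problems [19], and the use of safe and fast steps follows [14].

The new ingredient is Theorem 3.3. Newton's method is exact on positively homogeneous maps. We show that the failure of homogeneity in one block, *summed over all scales*, is bounded by a constant. Different blocks may be troublesome at different scales, but the sum can be integrated over $\Omega$. This is a uniform quantitative relative of the theorem of Bolte, Daniilidis, and Lewis [1] that tame Lipschitz maps are semismooth. Bounds of the same shape as (2) arise from other summable quantities in fractional programming [13] and in quasi-Newton methods [16].

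## 2. The Algorithm

This section fixes the setting, defines the method, and states the three main theorems.

### 2.1. Notation and Terminology

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p$. For $q\in\mathbb R^n$ and $\tau>0$, define

$$
p(q,\tau,\omega)=\arg\min_x\ \Big\{\tfrac12|x-q|^2-\tau^2\sum_{i=1}^m\log(-g_i(x,\omega))\Big\}. \tag{3}
$$

Let $p(q,0,\omega)$ be the projection of $q$ onto $\{x\mid g(x,\omega)\le0\}$. We assume throughout that (3) is solved exactly. For bound constraints this amounts to solving scalar quadratic or cubic equations.

For $q\in L^\infty$, put

$$
P(q,\tau)(\omega)=p(q(\omega),\tau,\omega),\qquad F(q,\tau)=q+T(P(q,\tau)).
$$

A pair $(q,\tau)$ with $\tau>0$ represents the strictly feasible primal-dual point

$$
z=P(q,\tau),\qquad y=-g(z),\qquad \lambda_i=\mu/y_i,\qquad \mu=\tau^2 .
$$

The optimality condition for (3) is $q=z+Dg(z)^T\lambda$. Thus $F(q,\tau)$ equals the dual residual

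$$
f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda,
$$

and $F=0$ describes the central path. The iterates lie in the neighborhood

$$
\mathcal N=\{(q,\tau)\mid 0<\tau\le1,\ \|F(q,\tau)\|_\infty\le\beta\tau\},
$$

where $\beta\in(0,\frac12]$ is a parameter.

### 2.2. Assumptions

**Assumption 1.** *The function $g$ is measurable in $\omega$, and each $g_i(\cdot,\omega)$ is convex and $C^3$. For every $R$ there is $K(R)$ such that $\|D^3g_i(x,\omega)\|\le K(R)$ for all $i$, all $\omega$, and all $|x|\le R$.*

**Assumption 2.** *We have $g_i(0,\omega)\le-1$ for all $i$ and $\omega$.*

Any uniform Slater condition with a bounded Slater point takes this form after translation and scaling. For linear or convex quadratic constraints we have $K=0$, so each constraint may be scaled separately and no uniform margin is needed.

**Assumption 3.** *There are constants $L\ge1$ and $\sigma\in(0,1]$ such that $T:\mathcal C\to L^\infty$ satisfies $\|T(0)\|_\infty\le L$. For each $z\in\mathcal C$ there is a linear operator $DT(z)$ such that, for all $v\in L^2$ and $z'\in\mathcal C$,*

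$$
\|DT(z)v\|_\infty\le L\|v\|_2,\qquad \langle v+DT(z)v,v\rangle\ge\sigma\|v\|_2^2,
$$

$$
\|T(z')-T(z)-DT(z)(z'-z)\|_\infty\le L\|z'-z\|_\infty^2 .
$$

We refer to Assumptions 1–3 as the *standing assumptions*, and to $n,m,\sigma,L,K(\cdot)$ as the *data constants*.

These constants are stable under discretization. Suppose that $g$ is constant in $\omega$ on the cells of a finite partition. Restricting (1) to piecewise constant functions replaces $T$ by its cellwise average, and the same data constants remain valid.

By the mean value theorem, Assumption 3 gives

$$
\|T(z')-T(z)\|_\infty\le L\|z'-z\|_2,\qquad
\langle\Phi(z')-\Phi(z),z'-z\rangle\ge\sigma\|z'-z\|_2^2 . \tag{4}
$$

So $T$ extends, with values in $L^\infty$, to the $L^2$ closure of $\mathcal C$. This closure consists of all feasible $L^2$ functions, and the variational inequality over it has a unique solution $z^*$ [8]. The solution is the pointwise projection of $q^*=-T(z^*)$, so it is bounded and solves (1). Testing with $z'=0$ gives $\|z^*\|_2\le L/\sigma$. In summary,

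$$
z^*=P(q^*,0),\qquad F(q^*,0)=0,\qquad \|q^*\|_\infty\le L+L^2/\sigma . \tag{5}
$$

The assumptions do not make the projection semismooth. Let $\chi(u)=\epsilon_0e^{-1/u^2}\sin(1/u)$, with $\epsilon_0>0$ so small that $|\chi''|\le2$. Consider the strictly feasible convex constraints

$$
g_1(x)=x_1^2-x_2,\qquad g_2(x)=x_1^2+\chi(x_1)-x_2 .
$$

The feasible set has corners at $x^j=(u_j,u_j^2)$, where $u_j=1/(j\pi)$. The projection is constant near $q^j=x^j+\frac12(\nabla g_1+\nabla g_2)(x^j)$, so its derivative there is zero. The point $q^j$ is within $O(u_j)$ of $(0,-1)$, yet the two projections differ by at least $u_j$. Semismoothness therefore fails at $(0,-1)$.

### 2.3. Safe and Fast Steps

At a pair $(q,\tau)$ with $z=P(q,\tau)$, let $G$ be pointwise multiplication by $D_qp$, and set

$$
Z=\partial_\tau p,\qquad A=DT(z),\qquad M=I+AG .
$$

The Newton point aimed at the parameter value $\theta\tau$ is

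$$
q(\theta)=q-M^{-1}\big(F(q,\tau)-(1-\theta)\tau AZ\big). \tag{6}
$$

It is affine in $\theta$, so two solves with $M$ determine it for all $\theta$. In primal-dual variables, the linear system is

$$
\begin{bmatrix}D_zf&Dg^T&0\\-Dg&0&-I\\0&Y&\Lambda\end{bmatrix}
\begin{bmatrix}\Delta z\\ \Delta\lambda\\ \Delta y\end{bmatrix}
=\begin{bmatrix}-f\\0\\-2(1-\theta)\mu e\end{bmatrix},
$$

where $Y=\operatorname{diag}(y)$, $\Lambda=\operatorname{diag}(\lambda)$, and $e$ is the vector of ones. This is the coefficient matrix of [14].

Call $\theta\in(0,1]$ *acceptable* if $(q(\theta),\theta\tau)\in\mathcal N$. Put $\gamma=1-\beta$. The choice $\theta=\gamma$ is the *safe step*. We shall see that it is always acceptable when $\beta$ is small enough.

**Start.** Set $q=0$. While $(q,1)\notin\mathcal N$, replace $q$ by $q-\alpha M^{-1}F(q,1)$. Here $\alpha$ is the first of $1,\frac12,\frac14,\dots$ for which the new value of $\|F(\cdot,1)\|_\infty$ is at most $1-\alpha/2$ times the old one. Call the result $q^0$, and set $\tau_0=1$.

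**Iteration $k=0,1,\dots$** Form (6) at $(q^k,\tau_k)$, choose $\theta_k$, and set

$$
q^{k+1}=q(\theta_k),\qquad \tau_{k+1}=\theta_k\tau_k .
$$

We analyze two ways of choosing $\theta_k$.

- **Search rule.** Take an acceptable $\theta_k\le\gamma$ such that either $\theta_k\le\tau_k$ or $\gamma\theta_k$ is not acceptable. One can find it by trying $\gamma,\gamma^2,\dots$ in turn.
- **Single-trial rule.** Try the *fast step* $\min\{\gamma,(k+1)^{-1/4}\}$. Take it if it is acceptable, and take the safe step otherwise.

We write $z^k=P(q^k,\tau_k)$ and $\mu_k=\tau_k^2$.

### 2.4. Convergence of the Algorithm

**Theorem 2.1.** *Let the standing assumptions hold. There is $\beta_0>0$, depending only on the data constants, such that the algorithm with the search rule is well defined for every $\beta\in(0,\beta_0]$. Moreover, there is a constant $C$, depending only on $\beta$ and the data constants, such that*

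*(i) the start takes at most $C$ Newton steps and evaluations of $F$;*

*(ii) $\sum_{k\ge0}\mu_{k+1}/\mu_k\le C$, so that $\mu_k\to0$ Q-superlinearly and $\mu_k\le(C/k)^k$ for all $k\ge1$;*

*(iii) $\|z^k-z^*\|_\infty\le C\sqrt{\mu_k}$ for all $k$.*

The search may evaluate $F$ several times in one iteration. The second rule controls evaluations as well as linear systems.

**Theorem 2.2.** *Let the standing assumptions hold, and let $\beta\in(0,\beta_0]$. With the single-trial rule, (i) and (iii) remain true. For every $\epsilon\in(0,\frac1{16}]$ we have $\|z^k-z^*\|_\infty\le\epsilon$ whenever*

$$
k\ge C\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},
$$

*where $C$ depends only on $\beta$ and the data constants. Each iteration uses two solves with one operator and at most two evaluations of $F$.*

For the lower bound, let $\Omega\subset[0,1]$ be finite, let $c\in[0,1]$, and consider

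$$
\min_z\ \tfrac12\int z^2\,d\nu+\tfrac12\Big(\int z\,d\nu-c\Big)^2
\quad\text{subject to}\quad z(\omega)\ge\omega\quad(\omega\in\Omega). \tag{7}
$$

After translation by $2$, this problem satisfies the standing assumptions with $n=m=\sigma=1$, $K=0$, and $L=4$.

**Theorem 2.3.** *For every sufficiently large $N$ there are $\Omega$ and $c$ with the following property. Suppose that a deterministic algorithm knows $\Omega$ and $c$, and learns about $\nu$ only through $N$ exact integrals $\int\varphi\,d\nu$ of arbitrary, adaptively chosen functions $\varphi:\Omega\to\mathbb R$. Then, for some probability measure $\nu$ of full support, its estimate of $\int z^*d\nu$ in (7) has error at least $N^{-6N}$.*

Pointwise operations and maximum norms are free in this model. For (7), an evaluation of $T$, an inner product, or a solve with $M$ costs at most two integrals. An $\epsilon$-accurate solution yields an $\epsilon$-accurate estimate of $\int z^*d\nu$ with one more integral. The order of the bound in Theorem 2.2 is therefore optimal in this model.

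## 3. An Estimate Across Scales for One Block

In this section we fix $\omega$ and omit it from the notation. The first lemma collects barrier estimates of a standard kind (cf. [11, 4]).

**Lemma 3.1.** *Let $g_1,\dots,g_m$ be convex and $C^3$, with $g_i(\bar x)\le-\eta<0$ for all $i$. Then $p$ is $C^2$ for $\tau>0$. With $z=p(q,\tau)$ and $\lambda_i=-\tau^2/g_i(z)$, we have*

*(a) $|z-p(q,0)|\le\sqrt m\,\tau$ and $\eta\sum_i\lambda_i\le m\tau^2+\frac14|q-\bar x|^2$;*

*(b) $D_qp$ is symmetric, $0\prec D_qp\preceq I$, and $|\partial_\tau p|\le\sqrt m$;*

*(c) $\|D^2p(q,\tau)\|\le c_m\big(\tau^{-1}+\sum_i\lambda_i\|D^3g_i(z)\|\big)$, where $c_m$ depends only on $m$.*

*Proof.* Let $y=-g(z)$ and $b=-\sum_i\log(-g_i)$. The point $z$ solves

$$
z-q+\tau^2\nabla b(z)=0. \tag{8}
$$

The Jacobian $W=I+\tau^2\nabla^2b(z)$ satisfies $W\succeq I$. The implicit function theorem shows that $p$ is $C^2$ and that $D_qp=W^{-1}$.

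For any feasible $x$, convexity gives

$$
(z-q)^T(z-x)=\lambda^TDg(z)(x-z)\le\lambda^Tg(x)+m\tau^2 .
$$

Take $x=p(q,0)$ and subtract the inequality $(x-q)^T(z-x)\ge0$. This gives the first bound in (a). For the second, take $x=\bar x$ and note that the left side is at least $-\frac14|q-\bar x|^2$.

Put $a_i(u)=\nabla g_i^Tu/y_i$ and $Q_i(u,v)=u^T\nabla^2g_i\,v/y_i$. Then

$$
\nabla b^Tu=\sum_i a_i(u),\qquad u^T\nabla^2b\,u=\sum_i\big(a_i(u)^2+Q_i(u,u)\big),
$$

so $(\nabla b^Tu)^2\le m\,u^T\nabla^2b\,u$. For $v=W^{-1}\nabla b$ and $s=(v^T\nabla^2b\,v)^{1/2}$, it follows that $|v|^2+\tau^2s^2\le\sqrt m\,s$. Hence $|v|^2\le m/(4\tau^2)$. Since $\partial_\tau p=-2\tau v$, we obtain (b).

For (c), use the norm $\|u\|_W=(u^TWu)^{1/2}\ge|u|$. The third derivative $D^3b[u,v,w]$ is the sum over $i$ of

$$
2a_i(u)a_i(v)a_i(w)+a_i(u)Q_i(v,w)+a_i(v)Q_i(u,w)+a_i(w)Q_i(u,v)+\frac{D^3g_i[u,v,w]}{y_i}.
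$$

The Cauchy–Schwarz inequality yields

$$
\tau^2|D^3b[u,v,w]|\le\Big(\frac5\tau+\sum_i\lambda_i\|D^3g_i(z)\|\Big)\|u\|_W\|v\|_W\|w\|_W . \tag{9}
$$

Differentiate (8) twice along a unit direction $(\dot q,\dot\tau)$:

$$
W\dot z=\dot q-2\tau\dot\tau\nabla b,\qquad
W\ddot z=-\tau^2D^3b[\dot z,\dot z,\cdot]-4\tau\dot\tau\nabla^2b\,\dot z-2\dot\tau^2\nabla b .
$$

In the norm dual to $\|\cdot\|_W$, the vectors $\nabla b$ and $\nabla^2b\,\dot z$ have size at most $\sqrt m/\tau$ and $\|\dot z\|_W/\tau^2$, respectively. The first equation therefore gives $\|\dot z\|_W\le1+2\sqrt m$. The second, together with (9), gives (c). ∎

Parts (a) and (b) imply

$$
|p(q,\tau)-p(q',\tau')|\le|q-q'|+\sqrt m\,|\tau-\tau'|\qquad(\tau,\tau'\ge0). \tag{10}
$$

Under Assumptions 1 and 2 we have $p(0,0)=0$. Then (10), (a), and (c) give

$$
\|D^2p(q,\tau)\|\le C/\tau\qquad(|q|\le R,\ 0<\tau\le2), \tag{11}
$$

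where $C$ depends only on $m$, $R$, and $K(\cdot)$.

Now fix $q^*\in\mathbb R^n$ and $H>0$, and let $z^*=p(q^*,0)$. For $t>0$, define the rescaled map

$$
p_t(h)=\frac{p(q^*+th,t)-z^*}{t}
$$

and its *defect*

$$
d(t,h)=t\,\partial_tp_t(h)=(D_qp)\,h+\partial_\tau p-p_t(h),\qquad
\delta(t)=\max_{|h|\le H}|d(t,h)| . \tag{12}
$$

The derivatives of $p$ are evaluated at $(q^*+th,t)$. The defect vanishes if $p-z^*$ is positively homogeneous about $(q^*,0)$. By (10) and Lemma 3.1(b),

$$
|p_t(h)|\le H+\sqrt m\quad(|h|\le H),\qquad \delta(t)\le2(H+\sqrt m). \tag{13}
$$

We use three facts from semialgebraic geometry; see [5].

1. Functions defined by first-order formulas from semialgebraic data are semialgebraic. This includes derivatives and maxima.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. If $\psi(a,t)$ is a real semialgebraic function of a parameter vector $a$ and of $t>0$, there is an integer $\ell$ with the following property. For every $a$, deleting at most $\ell$ points from $(0,\infty)$ leaves intervals on each of which $\psi(a,\cdot)$ is $C^1$ and monotone.

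The third fact combines the monotonicity theorem with uniform finiteness.

**Lemma 3.2.** *Let the $g_i$ be convex polynomials of degree at most two with a strictly feasible point, and let $\gamma\in(0,1)$. There is a constant $C$, depending only on $n,m,H,\gamma$, such that*

$$
\int_0^1\delta(t)\,\frac{dt}t\le C,\qquad \sum_k\delta(t_k)\le C \tag{14}
$$

*for every sequence in $(0,1]$ with $t_{k+1}\le\gamma t_k$.*

*Proof.* Collect the coefficients of $g$, the point $q^*$, and the radius $H$ in a parameter vector $a$. The admissible parameters form a semialgebraic set determined by $n$ and $m$. Equation (8), together with $g(z)<0$, shows that $p$ is semialgebraic jointly in its arguments and in $a$. So are the projection $z^*$ and the functions $p_t$, $d$, and $\delta$.

Choose a maximizer $h(t)$ in (12), semialgebraically in $(a,t)$, and put $u(t)=p_t(h(t))$. There is $\ell=\ell(n,m)$ such that, after at most $\ell$ points are deleted, $\delta$ and all components of $h$ and $u$ are $C^1$ and monotone on each remaining interval.

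On these intervals, the chain rule gives

$$
u'(t)=\frac{d(t,h(t))}t+(D_qp)\,h'(t),
\qquad\text{so}\qquad
\frac{\delta(t)}t\le|u'(t)|+|h'(t)| .
$$

A monotone function bounded in absolute value by $B$ has variation at most $2B$. By (13),

$$
\int_0^\infty\delta(t)\,\frac{dt}t\le2n(\ell+1)(2H+\sqrt m).
$$

If $t_k$ and $t_{k+1}$ lie in the same interval, then

$$
\min\{\delta(t_k),\delta(t_{k+1})\}\,\log(1/\gamma)\le\int_{t_{k+1}}^{t_k}\delta(t)\,\frac{dt}t .
$$

By monotonicity, these inequalities account for all but at most one of the terms in each interval. At most $2\ell+1$ terms remain, including those at deleted points. Each is bounded by (13). ∎

The coefficients of $g$ do not enter this bound. This is why dependent and nearly dependent constraints cause no loss. We now transfer the bound to general constraints.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, let $|q^*|\le R$, and let $\gamma\in(0,1)$. Then (14) holds with a constant depending only on $n,m,H,R,\gamma$, and $K(\cdot)$.*

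*Proof.* Constants in this proof depend only on the listed quantities. Let $\hat g_i$ be the second-order Taylor polynomial of $g_i$ at $z^*$. It is convex, and on bounded sets

$$
|g_i(x)-\hat g_i(x)|\le C|x-z^*|^3 . \tag{15}
$$

We mark objects built from $\hat g$ with a hat.

For $\eta\in(0,1)$, convexity gives $g_i((1-\eta)z^*)\le-\eta$. By (15), we may fix a constant $\eta>0$ for which $\hat g_i((1-\eta)z^*)\le-\eta/2$. Lemma 3.1 thus applies to $\hat g$, with bounded multipliers on bounded sets of $(q,\tau)$.

The functions $g$ and $\hat g$ have the same values and gradients at $z^*$. So the Karush–Kuhn–Tucker conditions for the projection of $q^*$ hold at $z^*$ for both systems. Hence $\hat p(q^*,0)=z^*$.

Let $t\le1$, $|h|\le H+1$, and $s\in[\frac12,\frac32]$. Set

$$
z=p(q^*+th,ts),\qquad \hat z=\hat p(q^*+th,ts).
$$

By (10), both points lie within $Ct$ of $z^*$. Subtract their optimality conditions, and use convexity and (15):

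$$
\begin{aligned}
|\hat z-z|^2
&=\lambda^TDg(z)(\hat z-z)+\hat\lambda^TD\hat g(\hat z)(z-\hat z)\\
&\le\lambda^T\big(g(\hat z)-g(z)\big)+\hat\lambda^T\big(\hat g(z)-\hat g(\hat z)\big)\\
&\le(\lambda-\hat\lambda)^T(y-\hat y)+Ct^3 .
\end{aligned}
$$

The last inner product is nonpositive because $\lambda_iy_i=\hat\lambda_i\hat y_i$. Therefore the function

$$
E(h,s)=\frac{p(q^*+th,ts)-\hat p(q^*+th,ts)}t
$$

satisfies $|E|\le Ct^{1/2}$ on this region.

The second derivative of $E$ is bounded by $C$, by (11) and by Lemma 3.1(c) for $\hat g$. Taylor's formula with a step of length $t^{1/4}/2$ then gives $\|DE(h,1)\|\le Ct^{1/4}$ for $|h|\le H$. Since

$$
d(t,h)-\hat d(t,h)=DE(h,1)\,(h,1)-E(h,1),
$$

we conclude that $\delta(t)\le\hat\delta(t)+Ct^{1/4}$. Lemma 3.2 gives (14) for the first term. The second term satisfies (14) because $t_k\le\gamma^k$. ∎

## 4. Estimates for the Newton Step

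We return to (1) under the standing assumptions, with $q^*$ and $z^*$ as in (5). Put $\kappa=1+L/\sigma$. Through Lemma 4.2, constants depend only on the data constants. After that they may also depend on $\beta$.

**Lemma 4.1.** *For every $q\in L^\infty$ and $\tau>0$, the operator $M$ is invertible on $L^\infty$ with $\|M^{-1}\|\le\kappa$. Moreover,*

$$
\|q-q^*\|_\infty\le\kappa\big(\|F(q,\tau)\|_\infty+L\sqrt m\,\tau\big). \tag{16}
$$

*Proof.* For $w\in L^2$, Assumption 3 and $0\preceq G\preceq I$ give

$$
\langle w+G^{1/2}AG^{1/2}w,w\rangle\ge\|w\|_2^2-(1-\sigma)\|G^{1/2}w\|_2^2\ge\sigma\|w\|_2^2 .
$$

Given $r\in L^\infty$, the Lax–Milgram lemma provides a unique solution of

$$
(I+G^{1/2}AG^{1/2})w=G^{1/2}r,
$$

and $\|w\|_2\le\|r\|_2/\sigma$. The function $v=r-AG^{1/2}w$ satisfies $G^{1/2}v=w$. Hence $Mv=r$ and $\|v\|_\infty\le\kappa\|r\|_\infty$. If $Mv=0$, then $G^{1/2}v$ solves the homogeneous equation. So $G^{1/2}v=0$ and $v=-AGv=0$.

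For (16), let $z^\circ=P(q,0)$ and

$$
r=F(q,0)=q-q^*+T(z^\circ)-T(z^*).
$$

By (4) and (10), $\|r\|_\infty\le\|F(q,\tau)\|_\infty+L\sqrt m\,\tau$. Projections satisfy $\langle q-q^*,z^\circ-z^*\rangle\ge\|z^\circ-z^*\|_2^2$. With (4), this gives

$$
\sigma\|z^\circ-z^*\|_2^2\le\langle r,z^\circ-z^*\rangle .
$$

Therefore $\|q-q^*\|_\infty\le\|r\|_\infty+L\|z^\circ-z^*\|_2\le\kappa\|r\|_\infty$. ∎

**Lemma 4.2.** *There is $\beta_0\in(0,\frac12]$ such that the following holds for $\beta\le\beta_0$. At every $(q,\tau)\in\mathcal N$, the safe step is acceptable and*

$$
\|F(q(1),\tau)\|_\infty\le\beta\tau/2 . \tag{17}
$$

*The work in the start is bounded in terms of $\beta$ and the data constants.*

*Proof.* Let $R_0=L(1+\sqrt m)$. This number bounds $\|F(0,1)\|_\infty$, and it bounds $\|F\|_\infty$ on $\mathcal N$. Consider pairs with $\tau\le1$ and $\|F(q,\tau)\|_\infty\le R_0$. By (5), (6), and Lemma 4.1, these points $q$ and all their trial points lie in a fixed ball of $L^\infty$.

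For $q,q'$ in that ball and $\tau/2\le\tau'\le\tau\le1$, estimates (10) and (11) and Assumption 3 give

$$
\|F(q',\tau')-F(q,\tau)-M(q'-q)-(\tau'-\tau)AZ\|_\infty
\le\frac C\tau\big(\|q'-q\|_\infty+|\tau'-\tau|\big)^2 . \tag{18}
$$

On $\mathcal N$ we have $\|q(\theta)-q\|_\infty\le\kappa(\beta+(1-\theta)L\sqrt m)\tau$. Hence there is a constant $C_1$ with

$$
\|F(q(\theta),\theta\tau)\|_\infty\le C_1(\beta+1-\theta)^2\tau\qquad(\tfrac12\le\theta\le1).
$$

Take $\beta_0=\min\{\frac12,1/(8C_1)\}$. For $\theta=1$ and $\theta=\gamma$, the right side is at most $\beta\tau/2\le\beta\gamma\tau$. This proves the first two claims.

During the start, (18) shows that a step of length $\alpha$ multiplies the residual norm by at most $1-\alpha+C\alpha^2$. The accepted step lengths are therefore bounded below by a constant, and the residual decreases geometrically from at most $R_0$. ∎

Set $H=\kappa(2+L\sqrt m)$. Apply definition (12) in each block, centered at $q^*(\omega)$, to obtain $\delta(t,\omega)$. The unique minimizer in (3) is measurable in $\omega$. Consequently $\delta$ is measurable in $\omega$, and it is continuous in $t$. Define

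$$
\bar\delta(t)=\int_\Omega\delta(t,\omega)\,d\nu,\qquad
V(t',t)=\int_{t'}^t\bar\delta(s)\,\frac{ds}s .
$$

The constant in Theorem 3.3 is the same for almost all blocks. Integrating (14) gives

$$
V(0,1)\le C,\qquad \sum_k\bar\delta(t_k)\le C \tag{19}
$$

for every sequence in $(0,1]$ with $t_{k+1}\le\gamma t_k$. The pointwise bounds (13) and (14) also give, for $0<t'\le t\le1$,

$$
\|\delta(t,\cdot)\|_2^2\le C\bar\delta(t),\qquad
\Big\|\int_{t'}^t\delta(s,\cdot)\,\frac{ds}s\Big\|_2^2\le C\,V(t',t). \tag{20}
$$

The next estimate plays the role that the $O(\mu)$ bound on the affine-scaling step plays in [14].

**Lemma 4.3.** *For $(q,\tau)\in\mathcal N$,*

$$
\|q(0)-q^*\|_\infty\le C\tau\big(\bar\delta(\tau)^{1/2}+\tau\big).
$$

*Proof.* Let $h=(q-q^*)/\tau$. By (16), $\|h\|_\infty\le H$. Apply $p_\tau$ and $d$ block by block, so that $z-z^*=\tau p_\tau(h)$. Expanding $T$ about $z$, and using (5) and (13), we obtain

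$$
F(q,\tau)/\tau=h+Ap_\tau(h)+O(\tau)
$$

in $L^\infty$. It follows from (6) that

$$
\begin{aligned}
M\,\frac{q(0)-q^*}\tau
&=h+AGh+AZ-\frac{F(q,\tau)}\tau\\
&=A\,d(\tau,h)+O(\tau).
\end{aligned}
$$

Now $\|A\,d(\tau,h)\|_\infty\le L\|\delta(\tau,\cdot)\|_2$. The claim follows from (20) and Lemma 4.1. ∎

We can now charge every rejected step to the quantities bounded in (19).

**Theorem 4.4.** *Let $\beta\le\beta_0$ and $(q,\tau)\in\mathcal N$. If $\theta\in(0,1]$ is not acceptable, then*

$$
\theta^2\le C\big(\bar\delta(\tau)+\tau^2+V(\theta\tau,\tau)\big). \tag{21}
$$

*Proof.* Define $F_t(h)=F(q^*+th,t)/t$. By (4) and (10), this map is $(1+L)$-Lipschitz on $L^\infty$. For $\|h\|_\infty\le H$, expansion of $T$ about $z^*$ gives

$$
F_t(h)=h+DT(z^*)\,p_t(h)+O(t).
$$

In each block, (12) gives

$$
|p_\tau(h)-p_{\theta\tau}(h)|\le\int_{\theta\tau}^\tau\delta(s,\omega)\,\frac{ds}s .
$$

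Using (20), we conclude that

$$
\|F_{\theta\tau}(h)-F_\tau(h)\|_\infty\le C\big(V(\theta\tau,\tau)^{1/2}+\tau\big)
\qquad(\|h\|_\infty\le H). \tag{22}
$$

Put $h_\theta=(q(\theta)-q^*)/(\theta\tau)$. By (6) and Lemma 4.1, $\|h_1\|_\infty\le H$. Because $q(\cdot)$ is affine,

$$
h_\theta=h_1+\frac{1-\theta}\theta\cdot\frac{q(0)-q^*}\tau .
$$

Combine the Lipschitz bound, Lemma 4.3, estimate (22) at $h_1$, and (17):

$$
\|F_{\theta\tau}(h_\theta)\|_\infty
\le\frac\beta2+C\big(V(\theta\tau,\tau)^{1/2}+\tau\big)+\frac C\theta\big(\bar\delta(\tau)^{1/2}+\tau\big).
$$

If $\theta$ is not acceptable, the left side exceeds $\beta$. Subtracting $\beta/2$, multiplying by $\theta\le1$, and squaring gives (21). ∎

*Proof of Theorem 2.1.* Lemma 4.2 shows that the algorithm is well defined and proves (i). All iterates lie in $\mathcal N$, and $\tau_{k+1}\le\gamma\tau_k$. Part (iii) follows from (16) and (10). These arguments apply to both rules.

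Under the search rule, either $\theta_k\le\tau_k$ or Theorem 4.4 applies to $\gamma\theta_k$. Note that $\gamma\theta_k\tau_k=\gamma\tau_{k+1}\ge\tau_{k+2}$. In both cases, therefore,

$$
\frac{\mu_{k+1}}{\mu_k}=\theta_k^2\le C\big(\bar\delta(\tau_k)+\tau_k^2+V(\tau_{k+2},\tau_k)\big).
$$

We have $\sum_kV(\tau_{k+2},\tau_k)\le2V(0,1)$ and $\tau_k\le\gamma^k$. Summing and using (19) gives $\sum_k\mu_{k+1}/\mu_k\le C$. Since $\mu_0=1$, the arithmetic-geometric mean inequality yields

$$
\mu_k=\prod_{j<k}\frac{\mu_{j+1}}{\mu_j}\le\Big(\frac Ck\Big)^k. \qquad ∎
$$

*Proof of Theorem 2.2.* Let $N\ge16$. The trial values in the first $N$ iterations are all at least $N^{-1/4}$. If the trial at iteration $k<N$ is rejected, (21) gives

$$
N^{-1/2}\le C\big(\bar\delta(\tau_k)+\tau_k^2+V(N^{-1/4}\tau_k,\tau_k)\big).
$$

Since $\tau_{k+1}\le\gamma\tau_k$, each $t$ lies in at most $C\log N$ of the intervals $[N^{-1/4}\tau_k,\tau_k]$. Summing over the rejected trials and using (19), we find that there are at most $C\sqrt N\log N$ of them.

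Once $N$ exceeds a constant, at least $N/2$ trials are therefore accepted. An accepted trial at iteration $k$ has $\theta_k\le(k+1)^{-1/4}$. Hence

$$
\tau_N\le\big(\lceil N/2\rceil!\big)^{-1/4}\le(N/6)^{-N/8}.
$$

Together with (iii), this gives the iteration bound. ∎

## 5. A Lower Bound

The solution of (7) is $z^*(\omega)=\max\{x^*,\omega\}$, where $x^*$ is the unique zero of

$$
\Psi_\nu(x)=x-c+\int\max\{x,\omega\}\,d\nu(\omega).
$$

The function $\Psi_\nu$ is affine in $\nu$, and its slopes in $x$ lie in $[1,2]$. Since $\int z^*d\nu=c-x^*$, it suffices to show that $x^*$ is hard to locate.

We use an adversary argument against linear information, in the tradition of Sikorski [18]. The adversary must keep $\nu$ nonnegative while holding a heavy atom at an undisclosed position. The following lemma lets it do so.

**Lemma 5.1.** *Let $\{\pi_a\}_{a\in\mathcal A}$ be a finite family of probability measures on a finite set $\Omega$. Let $\varphi:\Omega\to\mathbb R$ and $\rho\in(0,1)$. There are a subset $\mathcal A'\subset\mathcal A$ with $|\mathcal A'|\ge\rho|\mathcal A|$ and measures*

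$$
\pi_a'\in(1-\rho)\pi_a+\rho\operatorname{conv}\{\pi_b\mid b\in\mathcal A\}\qquad(a\in\mathcal A')
$$

*that all give the same integral of $\varphi$.*

*Proof.* Let $v_a=\int\varphi\,d\pi_a$. If these numbers coincide, there is nothing to prove. Otherwise, shift and scale $\varphi$ so that their minimum is $0$ and their maximum is $1$. The values attainable by $\int\varphi\,d\pi_a'$ form the interval

$$
[(1-\rho)v_a,\ (1-\rho)v_a+\rho]\subset[0,1].
$$

Each interval has length $\rho$, so some point of $[0,1]$ lies in at least $\rho|\mathcal A|$ of them. ∎

*Proof of Theorem 2.3.* Put

$$
\rho=\frac1{24N},\qquad \Delta=\frac{N^{-5N}}{16},\qquad
\mathcal A_0=\{i\Delta\mid i=0,\dots,N^{5N}-1\}.
$$

Let $\Omega=\mathcal A_0\cup\{1\}$, let $\upsilon$ be the uniform probability measure on $\Omega$, and set $c=\frac3{16}+\frac14\int\omega\,d\upsilon$. Write $[a]$ for the unit mass at $a$.

After $j$ queries, the adversary holds an interval $J$, a set $\mathcal A\subset\mathcal A_0\cap J$, and probability measures $\pi_a$ for $a\in\mathcal A$. It also holds two measures $\xi^\pm\ge\upsilon/4$ of mass $1-w$, where $w=\frac12-3j\rho$. With $\nu_a^\pm=\xi^\pm+w\pi_a$, it maintains three properties:

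(A) every $\nu_a^\pm$ is consistent with all answers given so far;

(B) $\pi_a(\{a\})\ge1-2j\rho\ge\frac{11}{12}$;

(C) $\Psi_{\nu_a^+}>0>\Psi_{\nu_a^-}$ on $J$, for every $a\in\mathcal A$.

Initially, take

$$
J=[0,\tfrac1{16}],\quad \mathcal A=\mathcal A_0,\quad \pi_a=[a],\quad
\xi^+=\tfrac14(\upsilon+[1]),\quad \xi^-=\tfrac14(\upsilon+[0]).
$$

On $J$ we have $\Psi_{\nu_a^+}\ge\frac1{16}$ and $\Psi_{\nu_a^-}\le-\frac1{16}$, so (A)–(C) hold.

Suppose now that $j<N$, that $|\mathcal A|\ge8$, and that the next query is $\varphi$.

*Step 1: a direction that no query detects.* Let $a_1<a_2<a_3$ be the smallest, a median, and the largest element of $\mathcal A$. Choose real numbers $\alpha_i$ with

$$
\max_i|\alpha_i|=1,\qquad \sum_i\alpha_i=0,\qquad \sum_i\alpha_i\int\varphi\,d\pi_{a_i}=0 .
$$

Put $\zeta=\sum_i\alpha_i\pi_{a_i}$ and $\bar\pi=\sum_i\pi_{a_i}$. Then $\bar\pi\pm\zeta\ge0$. By (A), the measures $\pi_a$ agree on all earlier queries. So $\zeta$ annihilates those queries as well as $\varphi$.

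*Step 2: an interval on which this direction moves the zero.* Let $E(x)=\int\max\{x,\omega\}\,d\zeta$. Its right derivative is $\zeta(\{\omega\le x\})$. By (B), this derivative is within $\frac14$ of $\alpha_1$ on $(a_1,a_2)$, and within $\frac14$ of $-\alpha_3$ on $(a_2,a_3)$.

One of $|\alpha_1|$ and $|\alpha_3|$ is at least $\frac12$. On the corresponding closed interval $I$, the function $E$ is monotone with slope at least $\frac14$ in absolute value. If $x_0$ minimizes $|E|$ on $I$, then

$$
|E(x)|\ge\tfrac14|x-x_0|\qquad(x\in I).
$$

The interval $I$ contains at least $|\mathcal A|/2$ points of $\mathcal A$. At most two of them satisfy $|x-x_0|<\Delta$. Cut the rest of $I$ at the points $x_0\pm\Delta(1+\rho/9)^l$, $l\ge0$. This produces $O(N^2\log N)$ intervals, each of length at most $\rho/9$ times its distance from $x_0$.

Let $J'$ be one of these intervals containing the most points of $\mathcal A$. After changing the sign of $\zeta$ if necessary, we have

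$$
\rho E(x)>2|J'|\qquad(x\in J'). \tag{23}
$$

*Step 3: the answer.* Fix $x'\in J'$. Apply Lemma 5.1 to the family indexed by $\mathcal A\cap J'$, first with $\varphi$ and then with $\max\{x',\cdot\}$. We obtain a set $\mathcal A'$ with $|\mathcal A'|\ge\rho^2|\mathcal A\cap J'|$, and measures $\pi_a'$ that agree on both functions. Each $\pi_a'$ is a convex combination of the $\pi_b$, and

$$
\pi_a'(\{a\})\ge\pi_a(\{a\})-2\rho .
$$

This gives (B) at the next stage.

Put $w'=w-3\rho$. The measure $(\rho\bar\pi+w'\pi_a')/w$ is also a convex combination of the $\pi_b$. By (C), there is a convex combination $\xi$ of $\xi^+$ and $\xi^-$ such that

$$
\tilde\nu_a=\xi+\rho\bar\pi+w'\pi_a'
\qquad\text{satisfies}\qquad
\Psi_{\tilde\nu_a}(x')=0 .
$$

The same $\xi$ works for every $a\in\mathcal A'$, because the $\pi_a'$ agree on $\max\{x',\cdot\}$.

Take $\xi+\rho(\bar\pi\pm\zeta)$ as the new $\xi^\pm$. The new measures $\nu_a^\pm$ are then $\tilde\nu_a\pm\rho\zeta$. They reproduce the earlier answers, and they all give the same integral of $\varphi$. The adversary returns that value, so (A) holds. Finally, $|\Psi_{\tilde\nu_a}|\le2|J'|$ on $J'$, and (23) gives (C) on $J'$.

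*Step 4: counting.* One round divides $|\mathcal A|$ by at most $O(N^4\log N)$. For large $N$ this factor is at most $N^5/8$. By induction,

$$
|\mathcal A|\ge8^jN^{5(N-j)}\ge8
$$

after $j\le N$ rounds, so all $N$ rounds can be played.

At the end, $|J|\ge\Delta$. For any remaining $a$, the measures $\nu_a^+$ and $\nu_a^-$ have full support and give identical answers. By (C), their zeros lie on opposite sides of $J$. For one of them, the error is at least $\Delta/2\ge N^{-6N}$. ∎

## 6. Conclusions

Ralph and Wright showed that dependent constraints do not prevent superlinear convergence on a fixed finite problem. For strongly monotone problems with pointwise constraints and a coupling bounded from $L^2$ to $L^\infty$, we have shown that superlinear convergence holds at one global rate for any number of blocks. A uniform Slater condition is the only constraint qualification, and strict complementarity is not needed. In the integral model of Theorem 2.3, the optimal uniform complexity is of order $\log(1/\epsilon)/\log\log(1/\epsilon)$.

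The analysis has three limitations. The block problems (3) are assumed to be solved exactly, and their cost is not counted. The dependence of the constant on the block size comes from semialgebraic geometry and may be large. Constraints that couple different blocks, such as pure state constraints, are not covered.
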